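# Frequency- and degree-explicit estimates of overlapping Schwarz methods for plane wave least squares systems of Helmholtz equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plane wave least squares (PWLS) method turns the Helmholtz equation into a Hermitian positive definite system. Overlapping Schwarz preconditioners for it work well in computations, but their dependence on the frequency and on the number $p$ of plane waves per element has lacked a theory. In this paper we give one for shape-regular, quasi-uniform polyhedral meshes and an elementwise constant wave number $\kappa$, with $\kappa h$ bounded above and below. If the functional penalizes the jump of the full gradient, our upper bounds depend neither on $p$ nor on the directions. If it penalizes only the normal derivative, $p$ enters through the length $p^2h$, and we show that some dependence on $p$ is unavoidable without overlap.

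For star-shaped domains with $\kappa$ nondecreasing along rays, the one-level method with fixed overlap has a condition number bound that does not grow with the frequency. For every medium in our class we construct a two-level overlapping Schwarz (TL-OS) preconditioner from local eigenproblems and bound its condition number. With generous overlap on subdomains of size $H$ (a sufficiently large multiple of $h$, or of $p^2h$ for the second functional), a bounded condition number needs only $O((H/h)^{d-1})$ coarse functions per subdomain. This count holds at every frequency for homogeneous media, on average over the frequency for arbitrary media, and in expectation for independent random wave numbers with bounded densities. For homogeneous media and accurate discretizations we prove matching lower bounds.

## 1. Introduction

Trefftz methods approximate the Helmholtz equation by local exact solutions, usually plane waves [14]. The least squares version minimizes the jumps between elements. Monk and Wang [23] penalize the jumps of the function and of its gradient, while Hu and Yuan [16] keep only the normal derivative. The resulting matrix is Hermitian positive definite, so the preconditioned conjugate gradient method applies, but it is very ill conditioned. Elementwise remedies for plane wave systems are studied in [2, 8]. Multilevel preconditioners were proposed in [15]. The adaptive BDDC method of [24] has a condition number bounded by a prescribed tolerance, but to our knowledge the size of its coarse problem has not been estimated.

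Lu, Wang, Shu and Peng [19] extended the constrained energy minimizing coarse spaces of [5, 29] to Hermitian problems. For the PWLS system they observed stability with respect to the frequency and to $p$, and they left the estimate open. Their theory needs a stable interpolation of the product of a discrete function and a cutoff, which is not known for plane wave spaces. A similar interpolation constant appears in the one-level bound of Petrides and Demkowicz [25] for the DPG method, where it is studied numerically. For conforming finite elements and GMRES there are results with absorption [13] and with coarse spaces [4, 12], but these do not cover Trefftz spaces.

In this paper we use cutoffs that are constant on each element, so that no interpolation is needed. The price is that all traces of a discrete function, including those of its gradient, must be controlled by its jumps. We prove such an inequality with a constant that is the same for all Trefftz spaces.

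Throughout, the mesh is shape-regular and quasi-uniform, $\kappa$ is elementwise constant, and $\kappa h$ is bounded above and below. Let $L$, $H$ and $\delta$ be the diameter of the domain, the subdomain size and the overlap. Put $\mu=1$ for the functional of [23] and $\mu=Cp^4$ for that of [16].

As the first application, suppose that the domain is star-shaped and $\kappa$ is nondecreasing along rays. Then the one-level preconditioner satisfies

$$\operatorname{cond}(B_s^{-1}A_h)\lesssim 1+\frac{\mu h^2+L^2}{(h+\delta)^2}.$$

No absorption or accuracy condition is needed. Moreover, after orthonormalization on each element, the stiffness matrix itself has condition number $O(\mu+L^2/h^2)$, whatever the directions.

Secondly, for any such mesh and medium and any length $\varrho\in[C_0\sqrt\mu\,h,L]$, we construct a TL-OS preconditioner with

$$\operatorname{cond}(B^{-1}A_h)\lesssim\Big(1+\frac{\varrho}{h+\delta}\Big)^2 .$$

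Its coarse space has $O\big((H/h)^{d-1}\log(1+H/\varrho)\big)$ functions per subdomain in three cases:

- for homogeneous media, at every frequency;
- for arbitrary, possibly trapping media, on average over a dyadic frequency interval;
- for independent random wave numbers with bounded densities, in expectation.

Finally, for homogeneous media, accurate discretizations and $\delta=H\ge C_0\sqrt\mu\,h$, the one-level bound is sharp. Under the same conditions and for $\varrho\ge H$, no additive coarse space of comparable dimension gives a condition number of smaller order. Our local eigenproblem differs from that of [19], and we do not estimate their particular coarse space.

Section 2 constructs the preconditioners and estimates the two-level condition numbers. Section 3 proves the trace estimates and the one-level bound. Section 4 treats the coarse dimension and the lower bounds.

## 2. PWLS variational problem and TL-OS preconditioned theory

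Let $\hat\Omega\subset\mathbb R^d$, $d\ge2$, be a connected Lipschitz polyhedron of diameter one, and let $\Omega=L\hat\Omega$. We consider

$$-\Delta u-\kappa^2u=0\ \text{ in }\Omega,\qquad(\partial_n+\mathrm i\kappa)u=g\ \text{ on }\partial\Omega,$$

where $\kappa$ is the angular frequency $\omega$ divided by the wave speed. The following assumption is in force throughout.

**Assumption 1.** $\mathcal T_h$ is a face-to-face partition of $\Omega$ into convex polytopes of diameter at most $h\le L$. For some $\sigma\ge1$, each element $\tau$ contains a ball of radius $h/\sigma$, with centre $x_\tau$, and each face contains a $(d-1)$-dimensional ball of that radius. The function $\kappa$ is constant on each element, and $\sigma^{-1}\le\kappa h\le\sigma$.

From now on **we rescale so that $h=1$**. The constants in $\lesssim$ and $\approx$, and the numbered constants, depend only on $\sigma$ and $\hat\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, with a subscript for other sets. Derivatives of piecewise smooth functions are taken elementwise. For a Hermitian form we abbreviate $a(u)=a(u,u)$.

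Let $V_\tau$ be any finite dimensional subspace of $\{v\in H^2(\tau):\Delta v+\kappa^2v=0\}$, and let $V_h=\prod_\tau V_\tau$. For a union of elements $D$, let $V_h(D)$ consist of the functions of $V_h$ vanishing outside $D$.

On each face $e$ fix a unit normal $n_e$. If $e$ is interior, $n_e$ points from $\tau^-$ to $\tau^+$, and $[v]=v^+-v^-$. Let $\nabla_e$ be the tangential gradient, fix $\gamma\in\{0,1\}$, and put $Tv=(v,\partial_{n_e}v,\gamma\nabla_ev)$. Define

$$a(u,v)=\sum_{e\text{ interior}}\int_e[Tu]\cdot\overline{[Tv]}+\int_{\partial\Omega}(\partial_nu+\mathrm i\kappa u)\overline{(\partial_nv+\mathrm i\kappa v)},$$

$$m_\tau(u,v)=\int_{\partial\tau}Tu\cdot\overline{Tv},\qquad m=\sum_\tau m_\tau .$$

The choice $\gamma=0$ gives the form of [16, 19], and $\gamma=1$ that of [23]. Face weights bounded above and below, such as those of [24], change only the constants. Clearly $a(u)\lesssim m(u)$.

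If $a(u)=0$, the imaginary part of Green's formula gives $u=\partial_nu=0$ on $\partial\Omega$. Unique continuation from element to element then gives $u=0$. Likewise $m_\tau$ is definite on $V_\tau$. Let $A_h$ be the Hermitian positive definite operator of $a$ on $V_h$.

### 2.1. TL-OS preconditioner

Let $1\le H\le L$ and $0\le\delta\le H$. Let $K_j$ be the half-open cubes of a grid of size $H$, and $\Gamma$ the union of the grid hyperplanes. The subdomain $\Omega_j'$ consists of the elements with centre in $K_j+[-\delta,\delta]^d$. The one-level preconditioner, and the two-level one with a coarse space $W\subset V_h$, are

$$B_s^{-1}=\sum_{j\ge1}\Pi_jA_j^{-1}\Pi_j^*,\qquad B_W^{-1}=B_s^{-1}+\Pi_0A_0^{-1}\Pi_0^*.$$

Here $A_j$ and $A_0$ are the operators of $a$ on $V_h(\Omega_j')$ and $W$, and the $\Pi_j$ are inclusions. By the abstract Schwarz theory [27],

$$a\big((B_W^{-1}A_h)^{-1}u,u\big)=\min\Big\{\sum_{j\ge0}a(u_j):\ u=\sum_{j\ge0}u_j,\ u_0\in W,\ u_j\in V_h(\Omega_j')\Big\}.\tag{2.1}$$

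Each element lies in boundedly many subdomains, so $1\le\lambda_{\max}(B_W^{-1}A_h)\lesssim1$.

Let $\theta_j|_\tau$ be the fraction of the cube $x_\tau+[-\delta,\delta]^d$ that lies in $K_j$, or $1_{K_j}(x_\tau)$ if $\delta=0$. These functions sum to one, $\theta_j$ vanishes outside $\Omega_j'$, and $\sum_j[\theta_j]^2\lesssim(1+\delta)^{-2}$. The jumps on a face vanish unless both adjacent centres are within $\delta+2$ of $\Gamma$.

For a user-defined $\varrho\in[1,L]$, put

$$r_\tau=\varrho+\operatorname{dist}(x_\tau,\Gamma),\qquad s=\sum_\tau r_\tau^{-2}m_\tau,\qquad\Lambda=\Big(1+\frac{\varrho}{1+\delta}\Big)^2 .$$

The eigenproblems are posed on a Whitney-type covering with local size $r_\tau$. Choose a maximal set of centres $x_i$ such that $|x_i-x_{i'}|\ge\min(r_i,r_{i'})/8$ for $i\ne i'$, where $r_i$ is the value of $r_\tau$ at $x_i$. Let the patch $D_i$ be the union of the elements with $|x_\tau-x_i|<r_i/4$.

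**Lemma 2.1.** We have $r_\tau\approx r_i$ on $D_i$, and each element lies in boundedly many patches. There are elementwise constant functions $\chi_i\ge0$, vanishing outside $D_i$, such that $\sum_i\chi_i^2=1$ and $\sum_i[\chi_i]^2\le C_1r_\tau^{-2}$ on the interior faces of each element $\tau$.

*Proof.* The distance function is 1-Lipschitz, so $\frac45r_\tau\le r_i\le\frac43r_\tau$ if $\tau\subset D_i$. The corresponding points $x_i$ lie within $r_\tau/3$ of $x_\tau$ and are $r_\tau/10$ apart, so their number is bounded.

Put $\tilde\chi_i|_\tau=(1-4|x_\tau-x_i|/r_i)_+$. By maximality, $\max_i\tilde\chi_i\ge1/2$. Adjacent centres are at most $2$ apart, so $\sum_i[\tilde\chi_i]^2\lesssim r_\tau^{-2}$. Take $\chi_i=\tilde\chi_i/(\sum_{i'}\tilde\chi_{i'}^2)^{1/2}$. ∎

We introduce the local generalized eigenproblems: find $\lambda_j^{(i)}$ and $\phi_j^{(i)}\in V_h(D_i)$ such that

$$a(\phi_j^{(i)},v)=\lambda_j^{(i)}s(\phi_j^{(i)},v),\qquad\forall v\in V_h(D_i).\tag{2.2}$$

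They involve only a principal submatrix of the stiffness matrix and a block diagonal matrix. Let $\lambda_*=2C_1+2$, and keep the $l_i$ eigenfunctions with $\lambda_j^{(i)}\le\lambda_*$. Let $\pi_i$ be the $s$-orthogonal projection of $V_h(D_i)$ onto their span. Following the relaxed energy minimization of [5, 29], define

$$b(u,v)=a(u,v)+\lambda_*\sum_is\big(\pi_i(\chi_iu),\pi_i(\chi_iv)\big),$$

and let $\psi_j^{(i)}\in V_h$ solve

$$b(\psi_j^{(i)},v)=s(\phi_j^{(i)},\chi_iv),\qquad\forall v\in V_h,\quad j=1,\dots,l_i.\tag{2.3}$$

The coarse space is $V_0=\operatorname{span}\{\psi_j^{(i)}\}$, and the TL-OS preconditioner is $B^{-1}=B_{V_0}^{-1}$.

### 2.2. Condition number estimate of $B^{-1}A_h$

**Lemma 2.2.** For $u\in V_h$,

$$\sum_ja(\theta_ju)\lesssim a(u)+(1+\delta)^{-2}m(u),\qquad\sum_ja(\theta_ju)\lesssim a(u)+\Lambda s(u),\tag{2.4}$$

$$\sum_ia(\chi_iu)\le2a(u)+2C_1s(u),\qquad\sum_ia(\chi_i^2u)\lesssim a(u)+s(u).\tag{2.5}$$

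*Proof.* Let $\eta_i$ be real and elementwise constant, with $\sum_i\eta_i^2\le1$. Then $\eta_iu\in V_h$ and $[T(\eta_iu)]=\eta_i^+[Tu]+[\eta_i]Tu^-$. Hence

$$\sum_ia(\eta_iu)\le2a(u)+2\sum_{e\text{ interior}}\Big(\sum_i[\eta_i]^2\Big)\|Tu^-\|_e^2 .$$

Apply this to $\theta_j$, $\chi_i$ and $\chi_i^2$. For the second inequality in (2.4), use that $r_\tau\le\varrho+\delta+2$ wherever some $\theta_j$ jumps. ∎

The first part of the next lemma is a discrete form of the IMS localization argument [9].

**Lemma 2.3.** We have $s(u)\le b(u)$ and $a(u)\le b(u)\le a(u)+\lambda_*s(u)$. For each $u\in V_h$ there is $u_0\in V_0$ with

$$b(u-u_0)\le a(u),\qquad b(u_0)\le b(u).$$

*Proof.* By (2.2), $\lambda_*s(v)\le a(v)+\lambda_*s(\pi_iv)$ for $v\in V_h(D_i)$. Take $v=\chi_iu$ and sum. Since $\sum_is(\chi_iu)=s(u)$, inequality (2.5) gives

$$\lambda_*s(u)\le2a(u)+2C_1s(u)+\big(b(u)-a(u)\big).$$

Thus $s(u)\le b(u)$. The other two inequalities are immediate.

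Define $u_0$ by $b(u_0,v)=b(u,v)-a(u,v)$ for all $v$. The right side equals $\lambda_*\sum_is(\pi_i(\chi_iu),\chi_iv)$, so $u_0\in V_0$ by (2.3). Both $a$ and $b-a$ are nonnegative forms bounded by $b$. The two estimates follow from the Cauchy–Schwarz inequality with $v=u-u_0$ and $v=u_0$. ∎

**Lemma 2.4.** Let $\beta\ge1$. If for each $u\in V_h$ there is $u_0\in W$ with $b(u-u_0)\le\beta a(u)$, then $\operatorname{cond}(B_W^{-1}A_h)\lesssim\Lambda\beta$.

*Proof.* Put $u_j=\theta_j(u-u_0)$. By (2.4) and Lemma 2.3, $\sum_{j\ge1}a(u_j)\lesssim\Lambda b(u-u_0)$. Also $a(u_0)\le2a(u)+2b(u-u_0)$. Now use (2.1). ∎

Combining Lemmas 2.3 and 2.4, we obtain

**Theorem 2.5.** Under Assumption 1, $\operatorname{cond}(B^{-1}A_h)\lesssim\Lambda$.

The size of $V_0$ is estimated in Section 4.

### 2.3. An economical TL-OS preconditioner

The problems (2.3) are global. We localize them by subspace iteration, as in [17]. Define $P_iv\in V_h(D_i)$ by

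$$(a+s)(P_iv,w)=b(v,w),\qquad\forall w\in V_h(D_i),$$

and let $P=\sum_iP_i$.

**Lemma 2.6.** $P$ is self-adjoint with respect to $b$, and its spectrum lies in an interval $[C_2^{-1},C_2]$.

*Proof.* As in (2.1), $b(P^{-1}u,u)$ is the minimum of $\sum_i(a+s)(u_i)$ over decompositions $u=\sum_iu_i$ with $u_i\in V_h(D_i)$. The choice $u_i=\chi_i^2u$ and (2.5) show that this minimum is $\lesssim(a+s)(u)$. Bounded overlap gives the reverse inequality. Finally, $a+s\approx b$ by Lemma 2.3. ∎

Starting from $\psi_{j,0}^{(i)}=0$, put

$$\psi_{j,k+1}^{(i)}=\psi_{j,k}^{(i)}+C_2^{-1}P\big(\psi_j^{(i)}-\psi_{j,k}^{(i)}\big).$$

By (2.3), the residual is available without knowing $\psi_j^{(i)}$. Each step solves local problems with the sparsity of the stiffness matrix and enlarges the support by $O(H+\varrho)$. Let $V_0^k=\operatorname{span}\{\psi_{j,k}^{(i)}\}$ and $B_k^{-1}=B_{V_0^k}^{-1}$.

**Theorem 2.7.** Let $q=1-C_2^{-2}$ and $\lambda_1=\min_{u\ne0}a(u)/m(u)$. Under Assumption 1,

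$$\operatorname{cond}(B_k^{-1}A_h)\lesssim\Lambda\,(1+q^{2k}/\lambda_1).$$

*Proof.* Take $u_0$ from Lemma 2.3. The function $u_0^k=u_0-(I-C_2^{-1}P)^ku_0$ belongs to $V_0^k$, and

$$b(u_0-u_0^k)\le q^{2k}b(u)\lesssim q^{2k}m(u)\le q^{2k}a(u)/\lambda_1 .$$

Apply Lemma 2.4. ∎

## 3. Trace estimates and the one-level preconditioner

### 3.1. Trace estimates in Trefftz spaces

The spaces $V_\tau$ enter our upper bounds only through a number $\mu\ge1$ such that

$$\|[\nabla u]\|_e^2\le\mu\|[Tu]\|_e^2\quad\text{for all }u\in V_h\text{ and all interior faces }e.\tag{3.1}$$

**Lemma 3.1.** If $\gamma=1$, one can take $\mu=1$. If $\gamma=0$ and each $V_\tau$ is spanned by at most $p$ plane waves with arbitrary real directions, one can take $\mu\lesssim p^4$.

*Proof.* The first statement is clear. Let $\mathcal E\subset L^2(0,1)$ be spanned by $n$ functions $e^{\mathrm i\lambda t}$ with distinct real $\lambda$, $|\lambda|\le\sigma$. By [11, Theorem 2.3],

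$$\max_{[0,1]}|f|\le\tfrac{\pi n}{2}\|f\|_{L^2(0,1)},\qquad f\in\mathcal E.$$

We triangularize differentiation, as is done for weighted Markov inequalities in [11]. Let $\mathsf D=d/dt$ on $\mathcal E$. Since $((\mathsf D+\mathsf D^*)f,f)=|f(1)|^2-|f(0)|^2$, the Frobenius norm of $\mathsf D+\mathsf D^*$ is at most $\pi^2n^2/2$. In a Schur basis, $\mathsf D$ is the sum of a diagonal matrix with entries $\mathrm i\lambda$ and a strictly triangular matrix $U$. As $U+U^*=\mathsf D+\mathsf D^*$, we get $\|\mathsf D\|\le\sigma+\pi^2n^2/2$.

On any chord of $e$, the function $f=[u]$ is such an exponential sum with $n\le2p$. Hence $\|f'\|\lesssim p^2\|f\|$ in $L^2$ of every chord of length at least $1/\sigma$. For $x\in e$, let $\mathcal U(x)$ be the set of unit directions of these chords through $x$. By convexity and Assumption 1, it contains a spherical cap of radius $\gtrsim1$. Therefore

$$|\nabla_ef(x)|^2\lesssim\int_{\mathcal U(x)}|\nu\cdot\nabla_ef(x)|^2\,d\nu .$$

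Integrating over $e$ and using Fubini's theorem gives $\|\nabla_ef\|_e^2\lesssim p^4\|f\|_e^2$. For $d=2$ the face itself is the only chord. ∎

Put $\mathcal M(v)=\sum_\tau(\|v\|_{\partial\tau}^2+\|\nabla v\|_{\partial\tau}^2)$, so that $m(v)\le\mathcal M(v)$. The next lemma is the key estimate, and it uses no inverse inequality. Its proof combines layer potentials with a Rellich identity, as in the theory of Lipschitz domains [28].

**Lemma 3.2.** For every $v$ that is $H^2$ on each element,

$$\mathcal M(v)\lesssim\sum_{e\text{ interior}}\|[\nabla v]\|_e^2+\|\partial_nv\|_{\partial\Omega}^2+\|v\|^2+\|\nabla v\|^2+\|\Delta v\|^2 .$$

*Proof.* The terms $\|v\|_{\partial\tau}$ are covered by the usual trace inequality. By density we may assume that $v$ is smooth on each closed element. Extend it by zero outside $\Omega$, and put

$$X^2=\sum_\tau\|\nabla v\|_{\partial\tau}^2,\qquad J^2=\sum_{e\text{ interior}}\|[\nabla v]\|_e^2,\qquad Z^2=\|\nabla v\|^2+\|\Delta v\|^2 .$$

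Fix $\tau$, and let $\mathcal B$ be the ball of radius $2$ about $x_\tau$. Take $\zeta\in C_c^\infty(\mathcal B)$ with $0\le\zeta\le1$, $\zeta=1$ on $\tau$ and $|\nabla\zeta|\lesssim1$. Let $F=\zeta\nabla v$. As distributions on $\mathbb R^d$, both $\operatorname{div}F$ and $\partial_jF_k-\partial_kF_j$ have the form

$$f+\sum_eg_e\,ds_e,\qquad|f|\lesssim|\nabla v|+|\Delta v|,\quad|g_e|\lesssim|[\nabla v]|.$$

All terms are supported in $\mathcal B$. The sum has boundedly many terms and includes the boundary faces. Let $E$ be the fundamental solution of $\Delta$. We have $F_k=E*\Delta F_k$ and

$$\Delta F_k=\partial_k\operatorname{div}F+\sum_j\partial_j(\partial_jF_k-\partial_kF_j).$$

So $F_k$ is a sum of boundedly many terms $\partial_jE*f$ and $\partial_jE*(g_eds_e)$.

We estimate these on $\partial\tau_t$, where $\tau_t=x_\tau+t(\tau-x_\tau)$ and $\frac12\le t<1$. All of them are continuous there. We exclude the finitely many $t$ for which a face of $\tau_t$ lies in the hyperplane of a mesh face.

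A term of the first kind has $H^1(\mathcal B)$ norm $\lesssim\|f\|_{\mathcal B}$, so its trace obeys the same bound.

For a term of the second kind, take the Fourier transform along the hyperplane of $e$, and let $y$ be the normal coordinate. The transform of $\nabla E*(g_eds_e)$ is

$$\tfrac12e^{-|\xi||y|}\,\big(-\mathrm i\xi/|\xi|,\ \operatorname{sgn}y\big)\,\hat g_e(\xi).$$

On each half-space the term is thus the Poisson extension of a function of $L^2$ norm at most $\|g_e\|_e$. Carleson's embedding theorem [26, Chapter II] states that the Poisson extension is bounded from $L^2(\mathbb R^{d-1})$ to $L^2(\nu)$ whenever the measure $\nu$ gives mass $O(r^{d-1})$ to balls of radius $r$. Surface measure on $\partial\tau_t$ has this property.

Letting $t\to1$ and summing over $\tau$, we find

$$X^2\lesssim J^2+\|\nabla v\|_{\partial\Omega}^2+Z^2.\tag{3.2}$$

Since $\hat\Omega$ is Lipschitz and $L\ge1$, there is a smooth vector field $\Theta$ with $|\Theta|+|\nabla\Theta|\lesssim1$ and $\Theta\cdot n\gtrsim1$ on $\partial\Omega$. Consider the Rellich field

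$$S=\Theta|\nabla v|^2-2\operatorname{Re}\big((\Theta\cdot\nabla v)\overline{\nabla v}\big).$$

In each element, $|\operatorname{div}S|\lesssim|\nabla v|^2+|\nabla v||\Delta v|$. On interior faces, $|[S]|\lesssim|[\nabla v]|(|\nabla v^+|+|\nabla v^-|)$. The divergence theorem gives $\int_{\partial\Omega}S\cdot n\lesssim Z^2+JX$. By Young's inequality,

$$\|\nabla v\|_{\partial\Omega}^2\lesssim\|\partial_nv\|_{\partial\Omega}^2+Z^2+JX .$$

Insert this in (3.2) and absorb $X$. ∎

**Lemma 3.3.** For $u\in V_h$, $\ \mathcal M(u)+\|\nabla u\|^2\lesssim\mu a(u)+\|u\|^2$.

*Proof.* We have $\Delta u=-\kappa^2u$ and $\|\partial_nu\|_{\partial\Omega}^2\lesssim a(u)+\|u\|^2+\|\nabla u\|^2$. So Lemma 3.2 and (3.1) give

$$\mathcal M(u)\lesssim\mu a(u)+\|u\|^2+\|\nabla u\|^2 .$$

On interior faces, $[\partial_{n_e}u\,\bar u]=[\partial_{n_e}u]\bar u^++\partial_{n_e}u^-[\bar u]$. On $\partial\Omega$, $\operatorname{Re}(\partial_nu\,\bar u)=\operatorname{Re}((\partial_nu+\mathrm i\kappa u)\bar u)$. Hence Green's formula gives

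$$\|\nabla u\|^2=\|\kappa u\|^2+\operatorname{Re}\sum_\tau\int_{\partial\tau}\partial_nu\,\bar u\lesssim\|u\|^2+\big(a(u)\mathcal M(u)\big)^{1/2}.$$

Combine the two estimates by Young's inequality. ∎

The term $\|u\|$ is treated by duality, an idea of [23]. Let $z$ be elementwise constant, with $\operatorname{Re}z>0$ and $\operatorname{Im}z\ge0$. For $f\in L^2(\Omega)$, let $\varphi=G_zf\in H^1(\Omega)$ solve

$$-\Delta\varphi-z^2\varphi=f\ \text{ in }\Omega,\qquad\partial_n\varphi-\mathrm iz\varphi=0\ \text{ on }\partial\Omega.$$

Testing with $\varphi$ gives

$$\operatorname{Im}(\varphi,f)=\int_\Omega\operatorname{Im}(z^2)|\varphi|^2+\int_{\partial\Omega}\operatorname{Re}z\,|\varphi|^2,\qquad\|\nabla\varphi\|^2\le\|z\varphi\|^2+\|f\|\|\varphi\|.\tag{3.3}$$

The problem is well posed by (3.3), unique continuation and the Fredholm alternative.

Let $\mathcal X$ be the space of functions for which

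$$\|\psi\|_{\mathcal X}=\|\psi\|_{H^1(\Omega)}+\|\Delta\psi\|+\|\partial_n\psi\|_{\partial\Omega}$$

is finite, where $\Delta\psi$ is the distributional Laplacian in $\Omega$. For a bounded Lipschitz domain, $C^\infty(\bar\Omega)$ is dense in $\mathcal X$; see [7] and [22, Appendix A].

**Lemma 3.4.** Let $z^2=\kappa^2+\mathrm i\epsilon w$, where $0\le\epsilon\le1$ and $w$ is elementwise constant with values in $[\sigma^{-2},\sigma^2]$. For $u\in V_h$ and $f\in L^2(\Omega)$,

$$|(u,f)|\lesssim\big(a(u)^{1/2}+\epsilon\|u\|+\epsilon\,m(u)^{1/2}\big)\big(\|G_zf\|+\|f\|\big).$$

*Proof.* For $\psi\in H^2(\Omega)$, Green's formula on each element gives

$$(u,\Delta\psi+\kappa^2\psi)-(u,\partial_n\psi-\mathrm i\kappa\psi)_{\partial\Omega}=\sum_{e\text{ interior}}\int_e\big([\partial_{n_e}u]\bar\psi-[u]\partial_{n_e}\bar\psi\big)-(\partial_nu+\mathrm i\kappa u,\psi)_{\partial\Omega}.\tag{3.4}$$

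By Lemma 3.2 applied to $\psi$, the right side has modulus $\lesssim a(u)^{1/2}\|\psi\|_{\mathcal X}$. By density, this bound for the left side holds for all $\psi\in\mathcal X$.

Take $\psi=\varphi=G_zf$. Then $\Delta\varphi+\kappa^2\varphi=-f-\mathrm i\epsilon w\varphi$ and $\partial_n\varphi-\mathrm i\kappa\varphi=\mathrm i(z-\kappa)\varphi$, with $|z-\kappa|\lesssim\epsilon$. By (3.3) and the trace inequality, $\|\varphi\|_{\mathcal X}+\|\varphi\|_{\partial\Omega}\lesssim\|\varphi\|+\|f\|$. The claim follows. ∎

### 3.2. Condition number estimate of $B_s^{-1}A_h$

Let $C_{\rm sol}$ be the norm of $G_\kappa$ on $L^2(\Omega)$. It depends only on the continuous problem.

**Assumption 2.** There is a point $x_0$ with $(x-x_0)\cdot n\ge L/\sigma$ on $\partial\Omega$ and $[\kappa]\,(x-x_0)\cdot n_e\ge0$ on every interior face.

For suitable $\sigma$, this covers the homogeneous and the layered media of [19]. The next estimate is classical [20, 3], and we include its proof for our boundary condition.

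**Lemma 3.5.** Under Assumption 2, $C_{\rm sol}\lesssim L$.

*Proof.* Put $y=x-x_0$ and $\mathcal Z\psi=y\cdot\nabla\psi+\frac{d-1}2\psi$. For smooth $\psi$, integration by parts gives

$$\begin{aligned}\|\nabla\psi\|^2+\|\kappa\psi\|^2+\sum_{e\text{ interior}}\int_e[\kappa^2]\,y\cdot n_e|\psi|^2={}&-2\operatorname{Re}(\Delta\psi+\kappa^2\psi,\mathcal Z\psi)\\&+\int_{\partial\Omega}\Big(2\operatorname{Re}(\partial_n\psi\,\overline{\mathcal Z\psi})+y\cdot n\,(\kappa^2|\psi|^2-|\nabla\psi|^2)\Big).\end{aligned}$$

By Assumption 2 and Young's inequality,

$$\|\psi\|^2\lesssim L^2\|\Delta\psi+\kappa^2\psi\|^2+L\big(\|\partial_n\psi\|_{\partial\Omega}^2+\|\psi\|_{\partial\Omega}^2\big).$$

This extends to $\mathcal X$. For $\varphi=G_\kappa f$, (3.3) then gives $\|\varphi\|^2\lesssim L^2\|f\|^2+L\|f\|\|\varphi\|$. ∎

**Theorem 3.6.** Under Assumption 1, for any spaces $V_\tau$ satisfying (3.1),

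$$a(u)\lesssim m(u)\lesssim(\mu+C_{\rm sol}^2)\,a(u)\quad\forall u\in V_h,\qquad\operatorname{cond}(B_s^{-1}A_h)\lesssim1+\frac{\mu+C_{\rm sol}^2}{(1+\delta)^2}.$$

If Assumption 2 also holds, $C_{\rm sol}$ may be replaced by $L$.

*Proof.* Lemma 3.4 with $\epsilon=0$ and $f=u$ gives $\|u\|\lesssim(1+C_{\rm sol})a(u)^{1/2}$. Lemma 3.3 then bounds $m(u)$. The condition number estimate follows from (2.1) and (2.4), and the last statement from Lemma 3.5. ∎

In particular, under Assumptions 1 and 2, the stiffness matrix in $m_\tau$-orthonormal local bases has condition number $\lesssim\mu+L^2$. Any further ill conditioning of a plane wave basis comes from the individual elements.

## 4. TL-OS preconditioners for three typical models

We consider three classes of media. Assumption 1 is required for every realization, and the mesh is fixed.

**Model 1.** $\kappa$ is constant.

**Model 2.** $\kappa=(\omega/\omega_0)\kappa_0$, where $\kappa_0$ is an arbitrary fixed elementwise constant function and $\omega$ is uniformly distributed on $[\omega_0,2\omega_0]$.

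**Model 3.** The values $\kappa|_\tau$ are independent random variables with densities bounded by $\sigma$.

We write $\mathbb E$ for the expectation, which is trivial in Model 1. Assumption 2 is not used in this section.

### 4.1. Dimension estimate of the coarse space

For a union of elements $D$, let $N_D(\epsilon)$ be the largest dimension of a subspace of $V_h(D)$ on which $a(u)\le\epsilon^2m(u)$.

Cut every element by a cubic grid of size $1/n_0$, where $n_0\lesssim1$ is fixed in the next proof. Let $\mathcal F(D)$ be the set of $L^2$-normalized indicator functions of the pieces in $D$. With $z$ as in Lemma 3.4, put

$$Y_D(\epsilon)=\sum_{f\in\mathcal F(D)}\operatorname{Im}(G_zf,f).$$

This quantity does not depend on $V_h$.

**Lemma 4.1.** There is $\varepsilon_0\in(0,1]$, depending only on $\sigma$ and $\hat\Omega$, such that $N_D(\epsilon)\lesssim\epsilon Y_D(\epsilon)$ whenever $0<\mu\epsilon^2\le\varepsilon_0$.

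*Proof.* Let $\mathcal E\subset V_h(D)$ be a subspace on which $a\le\epsilon^2m$. For small $\varepsilon_0$, Lemma 3.3 gives

$$m(u)+\|\nabla u\|^2\lesssim\|u\|^2,\qquad u\in\mathcal E.$$

Let $f$ be the $L^2$ projection of $u$ onto $\operatorname{span}\mathcal F(D)$. The pieces are convex, so the Poincaré inequality gives $\|u-f\|\le\sqrt d\,n_0^{-1}\|\nabla u\|$. Fix $n_0$ so that this is at most $\|u\|/2$. Then $\|u\|\le2\|f\|$, and Lemma 3.4 yields

$$\|f\|^2=(u,f)\lesssim\epsilon\|f\|\big(\|G_zf\|+\|f\|\big).$$

After decreasing $\varepsilon_0$, we have $\|f\|\lesssim\epsilon\|G_zf\|$ on a subspace of $\operatorname{span}\mathcal F(D)$ of dimension $\dim\mathcal E$. Taking the Hilbert–Schmidt norm of $G_z$ on this span,

$$\dim\mathcal E\lesssim\epsilon^2\sum_{f\in\mathcal F(D)}\|G_zf\|^2 .$$

Finally, $\epsilon\|G_zf\|^2\lesssim\operatorname{Im}(G_zf,f)$ by (3.3). ∎

Take $w=\kappa_0^2$ in Model 2 and $w=1$ otherwise. For Models 2 and 3 we use spectral averaging, which goes back to the theory of random operators [30, 6]. Bounds for the Helmholtz resolvent at most frequencies were proved in [18].

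**Lemma 4.2.** Let $0<\epsilon\le1$, and let the centres of the elements of $D$ lie in a ball of radius $R\ge\min(1/\epsilon,L)$. In Models 1–3, $\mathbb EY_D(\epsilon)\lesssim R^d$.

*Proof.* The set $\mathcal F(D)$ has $\lesssim R^d$ members. Fix one of them, $f$, supported in an element $\tau$.

*Models 2 and 3.* For $\operatorname{Im}t>0$ define $F(t)=(G_zf,f)$, with $z$ chosen as follows. In Model 2, let $z^2=t\kappa_0^2$. In Model 3, condition on the values of $\kappa$ outside $\tau$, and let $z^2=t$ on $\tau$ and $z^2=\kappa^2+\mathrm i\epsilon$ elsewhere.

The function $F$ is holomorphic. By (3.3),

$$\sigma^{-2}\operatorname{Im}t\,\|G_zf\|_\tau^2\le\operatorname{Im}F(t)\le|F(t)|\le\|G_zf\|_\tau .$$

Hence $\operatorname{Im}F\ge0$ and $|F(t)|\le\sigma^2/\operatorname{Im}t$. The Poisson formula for the bounded function $F(\cdot+\mathrm i\epsilon)$ gives

$$\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}F(x+\mathrm i\epsilon)}{1+x^2}\,dx=\operatorname{Im}F(\mathrm i+\mathrm i\epsilon)\le\sigma^2 .$$

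The corresponding term of $Y_D$ is $\operatorname{Im}F(x+\mathrm i\epsilon)$, with $x=(\omega/\omega_0)^2$ or $x=\kappa^2|_\tau$. This random variable has a bounded density on a bounded interval. So the term has expectation $\lesssim1$.

*Model 1.* Let $\Phi_z$ be the outgoing fundamental solution of $-\Delta-z^2$, and let $\varphi_0=\Phi_z*f$. Local regularity and the standard bounds for Hankel functions give, for every element $\tau'$,

$$\|\varphi_0\|_{H^2(\tau')}^2\lesssim(1+t)^{1-d}e^{-2t\operatorname{Im}z}\lesssim(1+t)^{1-d}e^{-ct/R},\qquad t=|x_\tau-x_{\tau'}|.$$

Here $c>0$ depends only on $\sigma$. The second step uses $\operatorname{Im}z\gtrsim\epsilon$, $t\le L$ and the condition on $R$.

The function $\varphi_1=G_zf-\varphi_0$ solves the homogeneous equation with impedance data $g_1=-(\partial_n-\mathrm iz)\varphi_0$. Testing with $\varphi_1$ and taking imaginary parts shows that $\|\varphi_1\|_{\partial\Omega}+\|\partial_n\varphi_1\|_{\partial\Omega}\lesssim\|g_1\|_{\partial\Omega}$. Since $f$ is real,

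$$(\varphi_1,f)=\int_{\partial\Omega}(\varphi_0\,\partial_n\varphi_1-\varphi_1\,\partial_n\varphi_0).$$

Therefore

$$|(G_zf,f)|\lesssim1+\sum_{\tau'\text{ touching }\partial\Omega}\|\varphi_0\|_{H^2(\tau')}^2 .$$

Let $y$ be the centre of the ball. For fixed $\tau'$, the sum over $f$ of the last term is $\lesssim R\,e^{-c|x_{\tau'}-y|/R}$. A ball of radius $t\ge1$ meets $\lesssim t^{d-1}$ boundary elements. So the sum over $\tau'$ is $\lesssim R^d$. ∎

**Theorem 4.3.** There is $C_0\ge1$ with the following property. In Models 1–3, let (3.1) hold with the same $\mu$ for all realizations, and let $C_0\sqrt\mu\le\varrho\le L$. Then $\dim V_0$ and $\dim V_0^k$ are bounded by a random variable $\mathcal N$, independent of the choice of the spaces $V_\tau$, with

$$\mathbb E\,\mathcal N\lesssim\frac{L^d}{H}\log\Big(1+\frac H\varrho\Big).$$

Moreover, if $0<\eta<1$ and $k\ge C_2^2\log(L^d/\eta)$, then $\operatorname{cond}(B_k^{-1}A_h)\lesssim\Lambda$ with probability at least $1-\eta$.

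*Proof.* On the span of the eigenfunctions kept in $D_i$ we have $a\le\lambda_*s\le C_3r_i^{-2}m$, with $C_3\ge1$. Put $\epsilon_i=\sqrt{C_3}/r_i$ and $C_0=\sqrt{C_3/\varepsilon_0}$. By Lemma 4.1, $l_i\lesssim\epsilon_iY_{D_i}(\epsilon_i)$. Let $\mathcal N$ be the sum of these bounds. By Lemma 4.2, $\mathbb E\mathcal N\lesssim\sum_ir_i^{d-1}$.

Since $r_i\le2L$ and $\hat\Omega$ is Lipschitz, $D_i$ contains $\gtrsim r_i^d$ elements. Lemma 2.1 therefore gives

$$\sum_ir_i^{d-1}\lesssim\sum_\tau\frac1{r_\tau}\lesssim\int_\Omega\frac{dx}{\varrho+\operatorname{dist}(x,\Gamma)}\lesssim\Big(\frac LH\Big)^dH^{d-1}\int_0^H\frac{dt}{\varrho+t}.$$

This proves the first statement.

Next take $D=\Omega$, $R=L$ and $\epsilon=c\eta L^{-d}$ with a small constant $c$. Lemma 4.1 applies because $\mu\le L^2$. By Lemma 4.2 and Markov's inequality, $N_\Omega(\epsilon)=0$ outside an event of probability at most $\eta$. In that case $\lambda_1>\epsilon^2$. Since $q^k\le\eta L^{-d}$, Theorem 2.7 completes the proof. ∎

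**Remark.** Suppose that $\varrho=C_0\sqrt\mu+\delta$ is at most $L$, and make this choice. For $\gamma=1$ we get $\Lambda\lesssim1$ for every overlap, including $\delta=0$. For $\gamma=0$ and plane waves, the same holds once $\delta\ge p^2$. In both cases the dimension bound does not grow with $p$.

### 4.2. Lower bounds

We now consider Model 1 with an accurate discretization.

**Assumption 3.** For every $\tau$ and every $\xi\in\mathbb R^d$ with $|\xi|=\kappa$, the $H^2(\tau)$ distance from $e^{\mathrm i\xi\cdot x}$ to $V_\tau$ is at most $L^{-d}$.

The function $e^{\mathrm i\xi\cdot(x-x_\tau)}$ is entire and periodic in the spherical angles of $\xi$. Trigonometric interpolation on a uniform grid of angles thus shows that $O(\log^{d-1}(2L))$ directions suffice.

The next proof counts the plane waves that can be distinguished on a cube. A related count underlies the separability bounds of [10].

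**Theorem 4.4.** In Model 1, under Assumptions 1 and 3, every subspace $W\subset V_h$ satisfies

$$\operatorname{cond}(B_W^{-1}A_h)\gtrsim\min\Big\{\frac LH,\ \frac{L^d}{H(1+\dim W)}\Big\}^2 .$$

*Proof.* Fix a cube $K^*\subset\Omega$ whose side and distance from $\partial\Omega$ are $\gtrsim L$. Put $R=c\min\{L,L^d/(1+\dim W)\}$, with a small constant $c$. Condition numbers are at least one, so we may assume that $R/H$ exceeds a large constant. Then no subdomain that meets $K^*$ touches $\partial\Omega$.

Let $u_j\in V_h(\Omega_j')$ for such a subdomain, and let $\psi=\Phi_\kappa*u_j$. If $f$ is supported in a ball of radius $t\ge1$, the $H^2$ norm of $\Phi_\kappa*f$ on that ball is $\lesssim t\|f\|$ [1]. Only faces of elements of $\Omega_j'$ contribute to (3.4), so $\|u_j\|^2\lesssim a(u_j)^{1/2}H\|u_j\|$. Consequently, for $u$ supported in $K^*$ and any decomposition $u=\sum_{j\ge1}u_j$,

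$$\|u\|^2\lesssim H^2\sum_ja(u_j).\tag{4.1}$$

Place $\gtrsim(L/R)^d$ axis-parallel cubes of side $3R$ in $K^*$, at mutual distance at least $R$. On one of them, consider

$$v=\sum_\xi\alpha_\xi e^{\mathrm i\xi\cdot x},\qquad\xi=\big(\xi',\sqrt{\kappa^2-|\xi'|^2}\big),\quad\xi'\in\tfrac{2\pi}R\mathbb Z^{d-1},\ |\xi'|\le\kappa .$$

There are $\approx R^{d-1}$ such waves. They are orthogonal on every axis-parallel cube of side $R$. On such a cube, $\|v\|_{L^2}^2=R^d|\alpha|^2$ and $\|v\|_{H^2}^2\lesssim R^d|\alpha|^2$.

Let $\zeta$ be an elementwise constant cutoff with $0\le\zeta\le1$ and $|[\zeta]|\lesssim1/R$. Choose it supported in the large cube and equal to one on the middle cube of side $R$. Then

$$a(\zeta v)\lesssim R^{d-2}|\alpha|^2,\qquad\|\zeta v\|^2\ge R^d|\alpha|^2 .$$

Let $I_h$ be the elementwise $H^2$ projection onto $V_h$. By Assumption 3,

$$\|v-I_hv\|_{H^2(\tau)}^2\lesssim R^{d-1}L^{-2d}|\alpha|^2\le R^{-2}|\alpha|^2 .$$

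As $R$ is large, $u=\zeta I_hv\in V_h$ satisfies $a(u)\lesssim R^{d-2}|\alpha|^2$ and $\|u\|^2\gtrsim R^d|\alpha|^2$.

Functions from different cubes are orthogonal in both forms. We obtain a subspace $\mathcal E$ of dimension $\gtrsim L^d/R$ on which $a(u)\lesssim R^{-2}\|u\|^2$. For small $c$, $\dim\mathcal E>\dim W$.

By (4.1), (2.1) and the min–max principle, $B_s^{-1}A_h$ has more than $\dim W$ eigenvalues $\lesssim(H/R)^2$. The span of their eigenvectors contains a nonzero vector that is $a$-orthogonal to $W$, and the coarse correction vanishes on it. Thus $\lambda_{\min}(B_W^{-1}A_h)\lesssim(H/R)^2$, while $\lambda_{\max}\ge1$. ∎

Combining Theorems 2.5, 3.6, 4.3 and 4.4, we get

**Corollary 4.5.** In Model 1, let Assumptions 1 and 3 hold, and let $\delta=H\ge C_0\sqrt\mu$.

1. For $H\le\varrho\le L$, we have $\dim V_0\lesssim L^d/\varrho$ and $\operatorname{cond}(B^{-1}A_h)\approx(\varrho/H)^2$. Every $W$ with $\dim W\lesssim L^d/\varrho$ gives $\operatorname{cond}(B_W^{-1}A_h)\gtrsim(\varrho/H)^2$.
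2. If Assumption 2 also holds, then $\operatorname{cond}(B_s^{-1}A_h)\approx(L/H)^2$.

Finally we show that the two functionals really behave differently.

**Theorem 4.6.** In Model 1, fix a mesh and a decomposition into at least two subdomains with $\delta=0$. Let $V_\tau$ be spanned by $p$ plane waves whose directions become dense in the sphere as $p\to\infty$. If $\gamma=1$, then $\operatorname{cond}(B_s^{-1}A_h)$ stays bounded. If $\gamma=0$, then $\operatorname{cond}(B_W^{-1}A_h)\to\infty$ for any coarse spaces $W$ of bounded dimension.

*Proof.* The first statement follows from Theorem 3.6. For the second, let $\dim W\le n$. Choose a face $e$ between two subdomains, and distinct points $y_0,\dots,y_n$ in its relative interior. For small $t>0$ put

$$u=\pm\sum_{\nu=0}^n\alpha_\nu\Phi_\kappa(x-y_\nu\pm tn_e)\ \text{ on }\tau^\pm,\qquad u=0\ \text{ elsewhere}.$$

By symmetry, $[\partial_{n_e}u]=0$ on $e$. The traces on all other faces stay bounded as $t\to0$.

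At distance $r\to0$ from the pole, $|\Phi_\kappa'|\approx r^{1-d}$, while $|\Phi_\kappa|\lesssim r^{2-d}|\log r|$. Hence $a(u)=o(t^{1-d})|\alpha|^2$. On the other hand, the normal derivative of the $\nu$-th term has squared norm $\approx t^{1-d}|\alpha_\nu|^2$ on $e$, and it is bounded away from $y_\nu$. So $\|\partial_{n_e}u\|_e^2\gtrsim t^{1-d}|\alpha|^2$ for small $t$.

Given $M$, we can therefore fix $t$ so that $\|\partial_{n_e}u^+\|_e^2>Ma(u)$ for all $\alpha\ne0$.

A Helmholtz solution in a neighbourhood of a closed convex element is an $H^2$ limit of combinations of plane waves [21]. Since the directions become dense, for all large $p$ the same inequality holds on an $(n+1)$-dimensional subspace of $V_h$.

Without overlap the decomposition $u=\sum_{j\ge1}u_j$ is unique, and $\sum_ja(u_j)\ge\|\partial_{n_e}u^+\|_e^2$. The last paragraph of the proof of Theorem 4.4 now gives $\operatorname{cond}(B_W^{-1}A_h)\ge M$. ∎

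## 5. Conclusion

For quasi-uniform meshes and elementwise constant media with $\kappa h$ of order one, we proved a trace inequality that is uniform over all Trefftz spaces. It gives a frequency-uniform bound for the one-level Schwarz method with fixed overlap in star-shaped, radially monotone media. It also bounds the size of a TL-OS coarse space in homogeneous media, and on average in arbitrary and random media. With full gradient jumps, these upper bounds do not depend on the number of plane waves. For homogeneous media and generous overlap they are optimal under the hypotheses of Corollary 4.5.

Several questions remain. We do not know whether the power $p^4$ is sharp, whether the normal-jump functional loses robustness in $p$ at a fixed positive overlap, or whether the logarithm in Theorem 4.3 is needed for small overlap. All estimates are in exact arithmetic. Stable evaluation of the local bases and the cost of the coarse solve need separate study.
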